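# Damped Newton descent for linear separation without self-concordance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ have $N$ unit rows, and suppose that $Ax\ge\mathbf 1$ for some $x$. This note gives an elementary proof that damped Newton descent on $\frac12\|A^Tv\|^2-\sum_i\log v_i$, started at the normalized uniform vector, yields a solution of $AA^Tv>0$ after at most $2N\log(x^Tx)$ damped steps and one full step. A rounded variant runs in polynomial time. Neither self-concordance nor quadratic convergence is used.

## 1 Introduction

A linear program is a problem of the form

$$\max\{c^Tx : Ax=b,\ x\ge0\}.\tag{1}$$

It classically reduces to linear separation, which asks for $y$ with $Ay>0$ for another matrix $A$. The note [1] solves separation by damped Newton descent on one fixed function. This approach is developed by Chan-Hon-Tong [2, 3], and [2] already emphasizes working in the first phase of the descent.

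However, the proofs in [1] and in the recent version [3] import their main step, the convergence theorem for self-concordant functions [4]. Khachiyan and Kalantari [5] had earlier studied the same minimization as a matrix scaling problem. Their method has an elementary analysis (see also [6, Section 3]), but it is a different algorithm, which follows a path of changing functions.

The proof given here rests on one alternative. **If the full Newton step changes every coordinate by less than its own value, it lands on a solution. Otherwise, the damped step lowers the function by at least $1/4$.** As the function is bounded below, the first case must occur. There is no need to show that the iterates approach the minimum.

The ingredients have precedents. The alternative between dual feasibility and a fixed decrease is the principle of potential reduction [7]. Lemma 1 has a classical analogue for logarithmic barriers [8], and a form of it is used to prove quadratic convergence in [6, eq. (3)]. The bound (8) is familiar from Karmarkar's analysis [9]. Inequality (5), expansion (7) and upward rounding are in [1], and small denominators appear in [3]. All the facts needed from these works are proved below. The contribution is to combine them into a short and complete proof of the result of [1].

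**Required common knowledge:**

1. The Cauchy–Schwarz inequality, the inequality of arithmetic and geometric means, and the power series of $\log(1+s)$.
2. For Section 3 only: Cramer's rule and two textbook facts [10, Sections 8.5 and 3.3]. If $C$ has full column rank $r$, a nonempty polyhedron $\{y:Cy\ge b\}$ has a vertex, at which $r$ independent constraints are equalities. A nonsingular integer linear system can be solved exactly in polynomial time.

**Setting.** Throughout, $A\in\mathbb Q^{N\times M}$ has rows of Euclidean norm $1$, and $x$ is any vector with $Ax\ge\mathbf 1$, assumed to exist. Write $G=AA^T$ and $R=\|x\|\ge1$. For $v>0$, write $V=\operatorname{diag}(v)$ and

$$F(v)=\tfrac12v^TGv-\sum_{i=1}^N\log v_i.\tag{2}$$

A *solution* is a vector $v>0$ with $Gv>0$. Then $y=A^Tv$ satisfies $Ay>0$. To *normalize* $v$ is to rescale it so that $v^TGv=N$.

Since $\nabla F=Gv-V^{-1}\mathbf 1$ and $\nabla^2F=G+V^{-2}$, the Newton direction is $Vd$, where

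$$(I+VGV)\,d=\mathbf 1-VGv.\tag{3}$$

The matrix is positive definite. The Newton decrement $\lambda\ge0$ is given by

$$\lambda^2=d^T(\mathbf 1-VGv)=\|d\|^2+\|A^TVd\|^2.\tag{4}$$

**Algorithm.** Solve (3). If $\|d\|_\infty<1$, return $w=v+Vd$. Otherwise take the damped step $v\leftarrow v+\frac{1}{1+\lambda}Vd$ and repeat.

Normalizing between steps, as [1] does, is allowed but not required. The iterates are thus those of [1], and only the way of reading off the solution differs. Appendix B shows that the iterates themselves also become solutions within the same order of steps.

**Theorem 1.** *In this setting, $F$ has a minimum $F^*$, and for every $v>0$,*

$$F(v)-F^*\le\frac1{2N\,x^Tx}\quad\Longrightarrow\quad AA^Tv>0.$$

In [1], this is stated for normalized $v$ with the threshold $1/(2\sqrt{Nx^Tx}+2)$. **That statement is false**, as Appendix A shows. The square root is a slip: the argument of [1] gives $1/(2Nx^Tx+2)$. Theorem 1 implies this corrected statement, and its threshold is optimal within a factor $4$ for every $N\ge2$.

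**Theorem 2.** *In the same setting, let $v_0=\frac1N\mathbf 1$. Then $F(v_0)-F^*\le\frac N2\log(Nx^Tx)$, and the following hold.*

*(a) From $v_0$, the algorithm returns a solution after at most $2N\log(Nx^Tx)$ damped steps. If $v_0$ is first normalized, $2N\log(x^Tx)$ damped steps suffice.*

*(b) Let $q$ be a positive integer such that $qA$ has integer entries of absolute value at most $2^L$, with $L\ge1$. Put $S=N(L+\log N)+\log M$. The rounded variant of Section 3 returns a solution after $O(NS)$ steps. Each step mainly solves one $N\times N$ integer system with entries of binary size $O(S)$, and the total time is polynomial.*

These bounds imply those of [1], namely $\widetilde O(N^2L)$ steps on numbers of binary size $O(NL\log(NM))$. The proof of Theorem 2 does not use the implication in Theorem 1.

## 2 Proof

### 2.1 Lower bound and minimum of F

For $v>0$, put $\sigma=\mathbf 1^Tv$. By Cauchy–Schwarz,

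$$\sigma\le v^TAx\le R\,\|A^Tv\|.\tag{5}$$

With the inequality of the means, this gives

$$F(v)\ \ge\ \frac{\sigma^2}{2R^2}-N\log\frac\sigma N\ \ge\ \frac N2-\frac N2\log\frac{R^2}N,\tag{6}$$

because the middle expression is least at $\sigma=R\sqrt N$.

On a sublevel set of $F$, (6) bounds $\sigma$, and then (2) keeps each $v_i$ away from $0$. These sets are therefore compact, so $F$ has a minimum.

### 2.2 Expansion and lemmas

For $s>-1$, let $h(s)=s-\log(1+s)$, which is positive unless $s=0$. Substituting in (2) gives, for $v>0$ and $z>-\mathbf 1$,

$$F(v+Vz)-F(v)=z^T(VGv-\mathbf 1)+\tfrac12\|A^TVz\|^2+\sum_ih(z_i).\tag{7}$$

For $|s|<1$, the series of the logarithm gives

$$h(s)\le\sum_{k\ge2}\frac{|s|^k}{2}=\frac{s^2}{2(1-|s|)}.\tag{8}$$

**Lemma 1.** *The point $w=v+Vd$ satisfies*

$$w_i=v_i(1+d_i),\qquad(Gw)_i=\frac{1-d_i}{v_i}.\tag{9}$$

*So $w$ is a solution exactly when $\|d\|_\infty<1$.*

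*Proof.* Equation (3) can be rewritten as $VGw=\mathbf 1-d$. ∎

**Lemma 2.** *If $0<t\le1/(1+\|d\|_\infty)$, then $v+tVd>0$ and $F(v+tVd)\le F(v)-t\lambda^2/2$.*

*Proof.* The hypothesis gives $1-t|d_i|\ge t>0$. So the new point is positive, and $h(td_i)\le td_i^2/2$ by (8). Using (7), (4) and $t^2\le t$,

$$F(v+tVd)-F(v)\le-t\lambda^2+\tfrac t2\|A^TVd\|^2+\tfrac t2\|d\|^2=-\tfrac t2\lambda^2.\qquad∎$$

### 2.3 Near-minimal values of F

At a minimizer $v^*$ the gradient vanishes, so $v_i^*(Gv^*)_i=1$ for all $i$. Summing gives $\|A^Tv^*\|^2=N$. Hence, by (5),

$$(Gv^*)_i=\frac1{v_i^*}\ge\frac1{R\sqrt N}.$$

Let $v\ne v^*$ satisfy $F(v)-F^*\le1/(2NR^2)$. The expansion (7) at $v^*$ has no linear term, so $F(v)-F^*>\frac12\|A^T(v-v^*)\|^2$. Thus $\|A^T(v-v^*)\|<1/(R\sqrt N)$. As the rows have norm $1$,

$$(Gv)_i\ge(Gv^*)_i-\|A^T(v-v^*)\|>0.$$

This proves Theorem 1.

### 2.4 Complexity

Normalizing never increases $F$, because $s\mapsto F(sv)$ is least when $s^2v^TGv=N$.

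If the algorithm stops, it returns a solution by Lemma 1. If it does not, then $\lambda\ge\|d\|_\infty\ge1$, and by Lemma 2 the damped step lowers $F$ by at least

$$\frac{\lambda^2}{2(1+\lambda)}\ge\frac14.$$

From any starting point $v$, there are therefore at most $4(F(v)-F^*)$ damped steps.

For $0<s\le1/\sqrt N$, one has $\|A^T(s\mathbf 1)\|^2\le s^2N^2\le N$, so (6) gives

$$F(s\mathbf 1)-F^*\le\frac N2\log\frac{R^2}{Ns^2}.$$

Taking $s=1/N$ bounds the gap at $v_0$ by $\frac N2\log(NR^2)$. The normalized $v_0$ minimizes $F$ on this ray, so taking $s=1/\sqrt N$ bounds its gap by $\frac N2\log(R^2)$. This proves the initial bound and part (a) of Theorem 2.

## 3 Arithmetic considerations

Lemma 2 allows a rational step length, so no square root has to be approximated. The rounded variant starts at $v_0$, keeps the same stopping test, and never normalizes. Its step replaces $v$ by $v'$, where

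$$t=\frac1{1+\|d\|_\infty},\qquad u=v+tVd,\qquad v_i'=\frac{\lceil Qu_i\rceil}{Q},\qquad Q=16N^2.$$

**The iterates satisfy $\|A^Tv\|\le2\sqrt N$.** This holds at $v_0$. Suppose that it holds at $v$. Multiplying the two identities (9) and summing over $i$ gives

$$\|A^Tw\|^2+\|d\|^2=N.$$

So $\|A^Tw\|\le\sqrt N$ and $t\ge1/(2\sqrt N)$. Since $u=(1-t)v+tw$,

$$\|A^Tu\|\le(2-t)\sqrt N\le2\sqrt N-\tfrac12.$$

Rounding moves $A^Tu$ by at most $N/Q=1/(16N)$, so the bound holds at $v'$.

**Each step lowers $F$ by at least $1/8$.** As $\lambda\ge\|d\|_\infty\ge1$, Lemma 2 gives $F(u)\le F(v)-\frac14$. Rounding upward cannot increase the terms $-\log u_i$, so

$$F(v')-F(u)\le\tfrac12\left(\|A^Tv'\|^2-\|A^Tu\|^2\right)\le\frac{2\sqrt N}{16N}\le\frac18.$$

The variant therefore stops after at most $4N\log(NR^2)$ steps. Its output is a solution by Lemma 1.

**The numbers are short.** Both $qA$ and $Qv$ are integral, so multiplying (3) by $q^2Q^2$ gives an integer system. One has $|G_{ij}|\le1$, and $\mathbf 1^Tv\le2R\sqrt N$ by (5). So the entries on both sides are at most $q^2Q^2(1+4NR^2)$ in absolute value. Also $q\le\sqrt M\,2^L$, since $q$ is the norm of a row of $qA$.

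It remains to bound $R$. The algorithm does not use $x$, so any admissible $x$ may be chosen. Let $C$ consist of $r\le N$ columns of $qA$ forming a basis of its column space. The polyhedron $\{y:Cy\ge q\mathbf 1\}$ is nonempty, so it has a vertex $y$. By Cramer's rule, $|y_j|\le q\,r!\,2^{rL}$. Padding $y$ with zeros gives $x$ with $Ax\ge\mathbf 1$ and

$$R\le q\sqrt N\,N!\,2^{NL},\qquad\text{so}\qquad\log R=O(S).$$

Hence there are $O(NS)$ steps, and each system has entries of binary size $O(S)$. Each is formed and solved exactly in polynomial time. This proves part (b) of Theorem 2.

## 4 Conclusion

For a feasible separation problem with unit rows, the step count follows from the lower bound (6) and two short lemmas. The self-concordance theorem and the final accuracy phase both drop out. The identities (9) also control rounding, so the rational variant needs no normalization and no bisection, and its grid depends on $N$ alone. Path following [3, 5] still has the better step count. The gain here is in the proof.

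## Appendix A: The threshold in Theorem 1

**A counterexample to the threshold printed in [1].** Take $N=4$ and

$$A_1=A_2=(1,0),\qquad A_3=A_4=\left(-\tfrac{60}{61},\tfrac{11}{61}\right),\qquad x=(1,11),\qquad v=\tfrac1{11}(60,60,61,61).$$

The rows have norm $1$, $Ax=\mathbf 1$ and $x^Tx=122$. Also $A^Tv=(0,2)$, so $v$ is normalized and $(Gv)_1=0$. Since $G\mathbf 1=\frac2{61}\mathbf 1$, the convex function $F$ is least at $\sqrt{61/2}\,\mathbf 1$. Hence $v$ is not a solution, although

$$F(v)-F^*=2\log\frac{121}{120}<\frac1{60}<\frac1{2\sqrt{488}+2}.$$

**Optimality within a factor 4.** Fix $N\ge2$. Take $A_1=(1,0)$ and all other rows equal to $(-c,s)$, where $c,s>0$ are rational, $c^2+s^2=1$ and $s\to0$. Then $x=(1,(1+c)/s)$ satisfies $Ax=\mathbf 1$, and $R\sim2/s$.

Put $\tau=\sum_{i\ge2}v_i^*$ and $y=A^Tv^*=(v_1^*-c\tau,\ s\tau)$. By Section 2.3, $\|y\|^2=N$ and $Ay>0$, which forces $y\to(0,\sqrt N)$. So $a=v_1^*$ satisfies $a\sim\sqrt N/s\sim R\sqrt N/2$.

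For small $s$, subtracting $1/a$ from $v_1^*$ gives a point $v>0$ with $(Gv)_1=0$. By (7),

$$F(v)-F^*=\frac1{2a^2}+h\!\left(-\frac1{a^2}\right)\sim\frac2{NR^2}.$$

Normalizing $v$ keeps $(Gv)_1=0$ and does not increase this gap.

## Appendix B: Descent without the final full step

Suppose that the stopping test is removed and only exact damped steps are taken, with or without normalization. Write $\Delta=F(v)-F^*$, with initial value $\Delta_0$. Then *every iterate of index at least $12\Delta_0+3\log(2NR^2)$ is itself a solution.*

By Lemma 2, $\Delta$ never increases, and a step with $\lambda>\frac12$ lowers it by at least $\frac1{12}$. There are at most $12\Delta_0$ such steps.

Now let $\lambda\le\frac12$. Substituting (3) in (7) gives

$$F(v+Vz)-F(v)=\left[\tfrac12\|A^TVz\|^2-(A^TVz)^TA^TVd\right]+\sum_i\big(h(z_i)-d_iz_i\big).$$

The bracket is at least $-\frac12\|A^TVd\|^2$. The $i$-th summand is least at $1+z_i=1/(1-d_i)$, where it equals $-h(-d_i)$. This is at least $-d_i^2$ by (8). So $\Delta\le\lambda^2\le\frac14$, and by Lemma 2 the step lowers $\Delta$ by at least $\lambda^2/3\ge\Delta/3$.

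After $m\ge3\log(2NR^2)$ steps of this second kind, $\Delta\le(2/3)^m\le1/(2NR^2)$. Theorem 1 then proves the claim.

From the normalized $v_0$, the resulting bound is $O(N\log(x^Tx))$ when $x^Tx\ge2$. When $x^Tx<2$, every row makes an angle less than $\pi/4$ with $x$. All entries of $G$ are then positive, and the starting point is already a solution.
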